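# LEAST FAVOURABLE DEPENDENCE STRUCTURES FOR ONE-SIDED BOUNDS ON THE MULTIVARIATE EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

One-sided bands for the empirical df of i.i.d. random vectors with a continuous df are considered. In every dimension and for every sample size, independence of the components is shown to minimize the probability of each such band over a class of positively dependent df's. The class contains the bivariate positively regression dependent df's, the df's with an MTP$_2$ density and the max-infinitely divisible df's. On this class a multivariate version of Daniels' theorem is obtained, in the form of an inequality with best possible leading constant. When the dependence is unrestricted, no three-dimensional df is least favourable for all upper and lower bands simultaneously.

*Key words and phrases.* Empirical distribution function, linear bounds, positive dependence, least favourable distribution.

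**1. Introduction.** Let $X_1,X_2,\dots$ be independent $k$-dimensional random vectors with a common continuous distribution function (df) $F$, and let $\mathbb F_N$ be the empirical df of $X_1,\dots,X_N$. Inequalities between vectors and the operations $\vee,\wedge$ are understood componentwise. We write $\Pi$ for the uniform df on the unit cube of the dimension at hand. For $1\le i\le N$ put

$$T_{iN}=\inf\{F(x)\mid N\mathbb F_N(x)\ge i\},\qquad \tilde T_{iN}=\sup\{F(x)\mid N\mathbb F_N(x)<i\}. \tag{1.1}$$

For $k=1$ both equal the $i$th smallest of $F(X_1),\dots,F(X_N)$. By continuity of $F$, the point $x$ in (1.1) may be taken rational, and the joint law of these variables depends only on the copula of $F$. For $t\in\mathbb R^N$ the probabilities of an *upper band* and of a *lower band* are

$$B_N(F;t)=P(T_{iN}\ge t_i,\ i\le N),\qquad \tilde B_N(F;t)=P(\tilde T_{iN}\le t_i,\ i\le N). \tag{1.2}$$

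These include the df's of the one-sided Kolmogorov–Smirnov statistics, since

$$\sup(\mathbb F_N-F)=\max_i\Big(\frac iN-T_{iN}\Big),\qquad \sup(F-\mathbb F_N)=\max_i\Big(\tilde T_{iN}-\frac{i-1}N\Big). \tag{1.3}$$

They also include, for $\beta\in(0,1)$, the probabilities of the linear bounds

$$Q_k(F)=P(\mathbb F_N(x)\le\beta^{-1}F(x)\text{ for all }x), \tag{1.4}$$

$$\tilde Q_k(F)=P(\mathbb F_N(x)\ge\beta F(x)\text{ for all }x\text{ with }\mathbb F_N(x)\ne0). \tag{1.5}$$

For (1.4) take $t_i=i\beta/N$. For (1.5) take $t_1=1$ and $t_i=(i-1)/(N\beta)$ for $i\ge2$, noting that a.s. every empty orthant can be enlarged to contain exactly one observation.

For $k=1$ none of these probabilities depends on $F$, and Daniels (1945) found that $Q_1=1-\beta$. For $k\ge2$ the dependence structure matters. Van Zuijlen (1982), who allows non-identical df's, estimates the probability $P_2$ that the inequality in (1.4) holds at the observations. His Corollaries 2.1 and 2.2 give the same estimate under independence and under positive regression dependence. The link between them is his Lemma 2.1: under positive regression dependence $F(X_1)$ is stochastically larger than under independence. That lemma compares $B_1(F;t)$ with $B_1(\Pi;t)$ for a single observation. It suggests the question studied here. *Is independence in fact least favourable, for every band and every sample size?*

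In Part A of Section 2 we show that it is, in every dimension, within a class $\mathscr P_k$ of positively dependent df's. One-sided critical values computed under independence are therefore valid throughout $\mathscr P_k$. The corresponding statement for bounds imposed only at the observations is false. In Part B we prove that for $F\in\mathscr P_k$

$$Q_k(F)\ge1-\beta\sum_{j=0}^{k-1}\frac{\log^j(N/\beta)}{j!}. \tag{1.6}$$

For $k=1$ this is Daniels' value, and for $k=2$, $N=1$ it is the bound of van Zuijlen's lemma.

Section 3 concerns unrestricted dependence in three dimensions. Samples of sizes one and two single out a unique candidate for a least favourable copula, and a sample of size three eliminates it.

The closest earlier work is as follows. Stochastic comparisons of $F(X_1)$ were developed by Capéraà, Fougères and Genest (1997). Adler and Brown (1986) proved that in the plane the uniform law on the negative diagonal is least favourable for the limiting one-sided Kolmogorov–Smirnov statistic. They map quadrants to quadrants of equal mass and apply Slepian's inequality, and we borrow this plan. Brown and Rinott (1988) obtained Slepian-type inequalities for infinitely divisible processes and applied them to sample df's; see also Samorodnitsky and Taqqu (1994). For $F=\Pi$, bounds on weighted empirical df's are given by Einmahl and Mason (1985) and Einmahl (1987). To our knowledge the comparison with independence in arbitrary dimension, the inequality (1.6) and the result of Section 3 are new.

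Except in Remark 2.3, the observations are identically distributed. All df's are continuous.

**2. One-sided bounds under positive dependence.** Let $\xi=(\xi_1,\dots,\xi_k)$ have df $F$. For $x\in\mathbb R^k$ and $j=1,\dots,k$ define

$$A_j(x)=\{\xi_l\le x_l\text{ for }l<j\},\qquad \phi_j(x)=P(\xi_j\le x_j\mid A_j(x)), \tag{2.1}$$

with $\phi_j(x)=0$ if $A_j(x)$ is null. The map $\phi=(\phi_1,\dots,\phi_k)$ satisfies

$$\Pi(\phi(x))=F(x). \tag{2.2}$$

Its range contains $(0,1)^k$, as one sees by choosing $x_1,\dots,x_k$ in turn.

We say that $F\in\mathscr P_k$ if, after a suitable numbering of the components,

$$P(A_j(x)\cap D\cap\{\xi_j\le x_j\})\ge\phi_j(x)\,P(A_j(x)\cap D) \tag{2.3}$$

for all $j$, all $x$ and every finite union $D$ of events of the form $A_j(y)$. The class $\mathscr N_k$ is defined by the reverse inequality. For $j=1$ the condition holds trivially.

LEMMA 2.1. *A continuous df $F$ belongs to $\mathscr P_k$ in each of the following cases:*

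(i) *$k=2$ and $P(\xi_2\le z\mid\xi_1=y)$ is nonincreasing in $y$;*

(ii) *$F$ has an MTP$_2$ density $f$, that is, $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$;*

(iii) *$F$ is max-infinitely divisible, that is, $F^\alpha$ is a df for every $\alpha>0$.*

*If the function in* (i) *is nondecreasing instead, then $F\in\mathscr N_2$.*

PROOF. For $k=2$, (2.3) says that $P(\xi_2\le z\mid\xi_1\le y)$ is nonincreasing in $y$. This follows from (i) by averaging, and the last assertion follows in the same way.

Properties (ii) and (iii) are preserved by conditioning on $A_j(x)$. Each implies association, so that any two decreasing events are nonnegatively correlated (Karlin and Rinott (1980); Resnick (1987), Section 5.4). Apply this to $D$ and $\{\xi_j\le x_j\}$. □

Thus van Zuijlen's classes $\mathscr F_2$ and $\mathscr G_2$ lie in $\mathscr P_2$ and $\mathscr N_2$ respectively. Case (ii) covers the normal laws whose inverse covariance matrix has nonpositive off-diagonal entries. Case (iii) covers all extreme value copulas.

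**Part A: *The comparison with independence.*** The bands may be imposed at all sample sizes at once.

THEOREM 2.1. *Let $F\in\mathscr P_k$ and let $t_{iN}$, $1\le i\le N<\infty$, be real numbers. Then*

$$P_F(T_{iN}\ge t_{iN}\text{ for all }i,N)\ge P_\Pi(T_{iN}\ge t_{iN}\text{ for all }i,N), \tag{2.4}$$

$$P_F(\tilde T_{iN}\le t_{iN}\text{ for all }i,N)\ge P_\Pi(\tilde T_{iN}\le t_{iN}\text{ for all }i,N). \tag{2.5}$$

*For $F\in\mathscr N_k$ both inequalities are reversed.*

The main step is to show that $\phi$, which preserves the mass of each orthant, enlarges unions of orthants and shrinks their intersections.

LEMMA 2.2. *Let $F\in\mathscr P_k$, let $U$ have df $\Pi$, and let $x^1,\dots,x^m\in\mathbb R^k$. Then*

$$P\Big(\bigcup_r\{\xi\le x^r\}\Big)\le P\Big(\bigcup_r\{U\le\phi(x^r)\}\Big), \tag{2.6}$$

$$P\Big(\bigcap_r\{\xi\le x^r\}\Big)\ge P\Big(\bigcap_r\{U\le\phi(x^r)\}\Big). \tag{2.7}$$

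*For $F\in\mathscr N_k$ both inequalities are reversed.*

PROOF. Take $U$ independent of $\xi$, and for $j=0,\dots,k$ put

$$E_{jr}=\{\xi_l\le x^r_l\text{ for }l\le j,\quad U_l\le\phi_l(x^r)\text{ for }l>j\}.$$

It suffices to compare the events $E_{jr}$ with the events $E_{j-1,r}$, for each $j\geq1$.

Condition on $U_{j+1},\dots,U_k$. For some indices $r$ both events then become empty. In the union we discard these indices, and for the intersection there is nothing to prove if any occur. Write $A^r=A_j(x^r)$, $z_r=x^r_j$ and $q_r=\phi_j(x^r)$. The events that remain to be compared are

$$A^r\cap\{\xi_j\le z_r\}\quad\text{and}\quad A^r\cap\{U_j\le q_r\},$$

and both have probability $q_rP(A^r)$.

Number them so that $z_1\ge z_2\ge\cdots$, and let $D_r=\bigcup_{s<r}A^s$. Subtracting (2.3) from the identity $P(A^r\cap\{\xi_j\le z_r\})=q_rP(A^r)$ gives

$$P((A^r\setminus D_r)\cap\{\xi_j\le z_r\})\le q_rP(A^r\setminus D_r).$$

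The events $A^r\setminus D_r$ are disjoint, so

$$\begin{aligned}P\Big(\bigcup_r A^r\cap\{\xi_j\le z_r\}\Big)&=\sum_rP((A^r\setminus D_r)\cap\{\xi_j\le z_r\})\\&\le\sum_rP((A^r\setminus D_r)\cap\{U_j\le q_r\})\\&\le P\Big(\bigcup_rA^r\cap\{U_j\le q_r\}\Big).\end{aligned} \tag{2.8}$$

For the intersection, note that $A=\bigcap_rA^r$ is itself of the form $A_j(y)$. Since $z_m$ is the smallest threshold, (2.3) yields

$$P(A\cap\{\xi_j\le z_m\})\ge q_mP(A)\ge P(A\cap\{U_j\le\min_rq_r\}). \tag{2.9}$$

This proves (2.6) and (2.7).

For $F\in\mathscr N_k$, number the events so that $q_1\ge q_2\ge\cdots$ and interchange the roles of $(\xi_j,z_r)$ and $(U_j,q_r)$ in (2.8) and (2.9). □

The next lemma is a form of the known closure of the orthant orders under convolution (Shaked and Shanthikumar (2007), Section 6.G).

LEMMA 2.3. *Let $V_1,\dots,V_M$ be independent random vectors in $\{0,1\}^m$, and likewise $V_1',\dots,V_M'$. Suppose that for all $n$ and all $I\subset\{1,\dots,m\}$,*

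$$P(V_{nr}=0\text{ for }r\in I)\ge P(V'_{nr}=0\text{ for }r\in I).$$

*Then, for any constants $c_{Nr}\le\infty$, the probability that $\sum_{n\le N}V_{nr}\le c_{Nr}$ for all $N\le M$ and all $r$ is at least the corresponding probability for the $V'_n$.*

PROOF. Take the two families independent and replace the vectors one at a time. Given all vectors but the $n$th, the event is either impossible or requires precisely that a certain set of components of the $n$th vector vanish. □

PROOF OF THEOREM 2.1. Let $F\in\mathscr P_k$. Fix $M$ and rational points $x^1,\dots,x^m$, and let $U_1,U_2,\dots$ be a sample from $\Pi$. By (2.6), Lemma 2.3 applies to

$$V_{nr}=1\{X_n\le x^r\},\qquad V'_{nr}=1\{U_n\le\phi(x^r)\},\qquad c_{Nr}=\min\{i-1\mid F(x^r)<t_{iN}\},$$

where $\min\emptyset=\infty$. By (2.2), the event for the $V'_n$ contains the event on the right of (2.4). As $M\to\infty$ and the $x^r$ exhaust the rational points, the event for the $V_n$ decreases to the event on the left. This proves (2.4).

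For (2.5) use (2.7), the vectors $1-V_n$ and $1-V_n'$, and $c_{Nr}=\min\{N-i\mid F(x^r)>t_{iN}\}$.

For $F\in\mathscr N_k$ exchange the two samples, and choose the $x^r$ so that the $\phi(x^r)$ exhaust the rational points of $(0,1)^k$. □

COROLLARY 2.1. *Let $F\in\mathscr P_k$. For every $N$, each of the statistics in* (1.3) *is stochastically no larger under $F$ than under $\Pi$, and*

$$Q_k(F)\ge Q_k(\Pi),\qquad\tilde Q_k(F)\ge\tilde Q_k(\Pi),\qquad 0<\beta<1.$$

*Moreover, a sequence of upper (or of lower) bands which under $\Pi$ holds a.s. for all large $N$ does so under $F$.*

PROOF. For the first assertions make the thresholds vacuous at all other sample sizes. For the last, make them vacuous for $N<N_0$ and let $N_0\to\infty$. □

REMARK 2.1. The bounds must be imposed on the whole space. Consider van Zuijlen's probabilities

$$P_2=P(\mathbb F_N(X_n)\le\beta^{-1}F(X_n),\ n\le N),$$

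$$\tilde P_2=P(\max(N\mathbb F_N(X_n)-1,1)\ge N\beta F(X_n),\ n\le N).$$

Take $N=2$ and the df $F(y,z)=\min(y,z)$ on $[0,1]^2$, which is in $\mathscr P_2$. Then $P_2=1-\beta$. Under $\Pi$, however, $P_2$ is at least the positive probability that $X_1,X_2$ are incomparable and both satisfy $\Pi(X_n)\ge\frac12$. So $P_2$ is larger under $\Pi$ when $\beta$ is near 1.

For $\beta>\frac12$ and $c=1/(2\beta)$, the value of $\tilde P_2$ is $c^2$ under $F$ and $(c-c\log c)^2$ under $\Pi$. Again independence is not least favourable.

REMARK 2.2. The condition $F\ge\Pi$ on the copula is not sufficient. Let $\xi_1$ be uniform on $(0,1)$. Put $\xi_2=\frac12-\xi_1$ if $\frac1{16}<\xi_1<\frac7{16}$, and $\xi_2=\xi_1$ otherwise. Then $F(y,z)=\frac1{16}+(y+z-\frac12)^+$ on $[\frac1{16},\frac7{16}]^2$, and $F(y,z)=\min(y,z)$ elsewhere in the unit square. Hence $F\ge\Pi$. But $P(T_{11}\le\frac1{16})=\frac7{16}$, whereas under $\Pi$ this probability is $(1+\log16)/16<\frac14$.

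REMARK 2.3. Lemma 2.3 does not require identical distributions. Let $F$ be max-infinitely divisible and let $X_n$ have df $F^{\alpha_n}$, $\alpha_n>0$. The map (2.1) for $X_n$ has components $\phi_j^{\alpha_n}$, and the averaged df of $X_1,\dots,X_N$ is an increasing function of $F$. The same proof therefore compares bands around the averaged df with those for independent vectors having df's $\Pi^{\alpha_n}$.

For general non-identical df's we have no such theorem. The exact bound (1.6) then fails already for $k=1$; see Barber and Samworth (2025), Proposition 5.

**Part B: *A linear upper bound.*** We use Daniels' result in the following form.

THEOREM 2.2 (Daniels). *Let $\mathbb G_m$ be the empirical df of $m\ge1$ independent uniform variables on $(0,1)$, and let $R=\sup_{0<s\le1}\mathbb G_m(s)/s$. Then $P(R>r)=1/r$ for $r\ge1$.*

Let $K_k$ be the df of a product of $k$ independent uniform variables, so that

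$$K_k(t)=t\sum_{j=0}^{k-1}\frac{\log^j(1/t)}{j!},\qquad 0<t\le1.$$

THEOREM 2.3. *For $F\in\mathscr P_k$, $N\ge1$ and $\beta\in(0,1)$ we have*

$$1-Q_k(F)\le p,\qquad\text{where}\quad p=NK_k(\beta/N)=\beta\sum_{j=0}^{k-1}\frac{\log^j(N/\beta)}{j!}. \tag{2.10}$$

*Equality holds if $k=1$, and also if $N=1$ and $F=\Pi$. For all $k$ and $N$ we have $1-Q_k(\Pi)\ge1-e^{-p}$.*

PROOF. Under $\Pi$ the linear bound fails as soon as $\Pi(X_n)<\beta/N$ for some $n$. Hence $Q_k(\Pi)\le(1-p/N)^N\le e^{-p}$, with equality in the first inequality when $N=1$. The case $k=1$ is Theorem 2.2.

By Corollary 2.1 it remains to prove (2.10) for $F=\Pi$. Put

$$M_{kN}=\sup_{u\in(0,1]^k}N\mathbb F_N(u)/\Pi(u),\qquad M_{k0}=0.$$

We show by induction on $k$ that

$$P(M_{kN}>1/t)\le NK_k(t)\qquad\text{for all }t>0,\ N\ge0. \tag{2.11}$$

Taking $t=\beta/N$ then gives (2.10). For $k=1$ the left side of (2.11) is $\min(Nt,1)$, so the assertion holds.

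Let $k\ge2$ and write $X_n=(Y_n,Z_n)$, with $Z_n$ the last component. For $S\subset\{1,\dots,N\}$ and $z\in[0,1]$ define

$$w(S)=\sup_{u\in(0,1]^{k-1}}\frac{\#\{n\in S\mid Y_n\le u\}}{\Pi(u)},\qquad S(z)=\{n\mid Z_n\le z\}.$$

Then $M_{kN}=\sup_{z>0}w(S(z))/z$. Consider the logarithmic measure of the set of $z$ at which the bound is violated,

$$\Lambda=\int_0^11\{t\,w(S(z))>z\}\,\frac{dz}z .$$

Given $S(z)$, the variable $w(S(z))$ is distributed as $M_{k-1,\#S(z)}$. Since $E\#S(z)=Nz$, the induction hypothesis gives

$$E\Lambda\le N\int_0^1K_{k-1}(t/z)\,dz=NK_k(t). \tag{2.12}$$

We complete the proof by showing that $E\Lambda\ge P(M_{kN}>1/t)$.

Condition on the $Y_n$, and put $g(S)=\min(1,t\,w(S))$. The map $z\mapsto g(S(z))$ of $[0,1]$ into itself is nondecreasing. Hence there is a largest $\zeta$ with $g(S(\zeta))\ge\zeta$, and it satisfies $g(S(\zeta))=\zeta$. If $M_{kN}>1/t$, then $\zeta>0$ and so $S(\zeta)\neq\emptyset$.

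Fix a nonempty $S$. We have $S(\zeta)=S$ if and only if both of the following hold:

(a) $Z_n\le g(S)$ for $n\in S$;

(b) $Z_n>g(S)$ for $n\notin S$, and $g(S\cup\{n\notin S\mid Z_n\le z\})<z$ for all $z\in(g(S),1]$.

Condition (b) does not involve the $Z_n$ with $n\in S$. Given $S(\zeta)=S$, these variables are therefore independent and uniform on $(0,\zeta)$, where $\zeta=g(S)$.

Choose a point $u$ at which the supremum $w(S)$ is attained. Let $\mathbb G_m$ be the empirical df of the $m\ge1$ variables $Z_n/\zeta$ with $n\in S$ and $Y_n\le u$. Since $tm/\Pi(u)\ge\zeta$, we have

$$t\,w(S(\zeta s))\ge\zeta\,\mathbb G_m(s),\qquad0<s\le1.$$

Let $R=\sup_s\mathbb G_m(s)/s$ be attained at $s_0$. Then $Rs_0\le1$, and $\mathbb G_m(s)\ge Rs_0>s$ for $s_0\le s<Rs_0$. Consequently

$$\Lambda\ge\int_{s_0}^{Rs_0}\frac{ds}s=\log R .$$

By Theorem 2.2 the conditional expectation of $\log R$ is 1, whatever the value of $m$. Summing over $S$ gives

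$$E\Lambda\ge P(S(\zeta)\ne\emptyset)\ge P(M_{kN}>1/t).$$

Together with (2.12) this proves (2.11). □

Thus the largest value of $1-Q_k$ on $\mathscr P_k$ lies between $p-p^2/2$ and $p$, so the constant in (2.10) cannot be improved.

COROLLARY 2.2. *For i.i.d. observations with a positively regression dependent bivariate df, and for every $\beta\in(0,1)$,*

$$P_2\ge Q_2\ge1-\beta-\beta\log(N/\beta).$$

PROOF. Combine Lemma 2.1 and Theorem 2.3. □

In the i.i.d. case this extends Corollary 2.2 of van Zuijlen (1982) from the observations to the whole plane. It also removes his term $\frac73\pi^2\beta^2(1-2\beta)^{-4}\log(N/\beta)$ and the restriction $\beta<1/14$.

**3. Unrestricted dependence in three dimensions.** By Theorem 2.1, a single df minimizes all the probabilities (1.2) over $\mathscr P_k$. In view of the planar result of Adler and Brown (1986), one might expect some strongly negatively dependent df to do the same over all df's. This is not so for $k=3$.

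THEOREM 3.1. *There is no continuous df $F$ on $\mathbb R^3$ such that*

$$B_N(F;t)\le B_N(G;t)\quad\text{and}\quad\tilde B_N(F;t)\le\tilde B_N(G;t) \tag{3.1}$$

*for $N=1,2,3$, all $t\in\mathbb R^N$ and all continuous df's $G$ on $\mathbb R^3$.*

The proof uses distributions carried by three line segments, which we call arms. Let $\rho=(\rho_1,\rho_2,\rho_3)$ be a probability vector. Choose an arm $J$ according to $\rho$ and, independently, a position $S$ uniformly on $(0,1)$. Put

$$\xi_J=2-S,\qquad\xi_l=S\quad\text{for }l\ne J. \tag{3.2}$$

The resulting df is continuous. We denote it by $W$ for $\rho=(\frac13,\frac13,\frac13)$ and by $W'$ for $\rho=(\frac25,\frac25,\frac15)$. The copula of $W$ is obtained by replacing (3.2) with $\xi_J=1-S/3$ and $\xi_l=2S/3$.

LEMMA 3.1. *Let $F$ be a three-dimensional copula under which $\max_j\xi_j>\frac23$ a.s. Then $ET_{22}\ge\frac19$, with equality if and only if $F$ is the copula of $W$.*

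PROOF. Say that one of $X_1,X_2,X_3$ *leads* in $l$ if it has the largest $l$th component. Let $\Delta$ be the event that the three leaders are different. Since $T_{22}=F(X_1\vee X_2)$, we have $ET_{22}=P(X_3\le X_1\vee X_2)$. Thus $3ET_{22}$ is the expected number of observations that lead in no component, and

$$3ET_{22}\ge1-P(\Delta). \tag{3.3}$$

Equality holds if a.s. no observation leads in all three components.

The events $\{\xi_j>\frac23\}$ have probability $\frac13$ each, so they a.s. form a partition. We call them blocks, and write $\mu_j$ for the conditional law on block $j$. Throughout, $\{j,l,m\}=\{1,2,3\}$. Define functions of $x$ by

$$H_{jl}=\mu_j(\xi_l\le x_l),\qquad C_{jl}=\mu_j(\xi_j\le x_j,\ \xi_l\le x_l).$$

Note that

$$H_{jl}+H_{ml}=3x_l\qquad\text{for }0\le x_l\le\tfrac23. \tag{3.4}$$

We distinguish three cases.

With probability $6/27$ the observations lie in different blocks, and then $\Delta$ occurs.

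With probability $3/27$, for each ordered pair $(j,m)$, two observations lie in block $j$ and one lies in block $m$. The latter leads in $m$, and one of the former leads in $j$. So $\Delta$ occurs if and only if the other one leads in $l$. This has conditional probability

$$2\int(H_{jl}-C_{jl})H_{ml}\,d\mu_j.$$

With probability $1/27$, for each $j$, all three lie in block $j$. On $\Delta$, the observation with the middle $j$th component must then lead in one of the two components $l\ne j$. For given $l$, the conditional probability that it does so is $6\int C_{jl}(H_{jl}-C_{jl})\,d\mu_j$. Indeed, both other observations must lie below it in component $l$, one of them below and one above it in component $j$.

Adding the three contributions and summing over the six ordered pairs $(j,l)$, we find

$$\begin{aligned}27P(\Delta)&\le6+6\sum_{j\ne l}\int(H_{jl}-C_{jl})(H_{ml}+C_{jl})\,d\mu_j\\&=6+\frac32\sum_{j\ne l}\int\big[(H_{jl}+H_{ml})^2-(H_{jl}-H_{ml}-2C_{jl})^2\big]\,d\mu_j .\end{aligned}$$

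For fixed $l$, the two integrals of $(H_{jl}+H_{ml})^2$ add up to $\int_0^2v^2\,dv=\frac83$. Therefore

$$27P(\Delta)\le18-\frac32\sum_{j\ne l}\int(H_{jl}-H_{ml}-2C_{jl})^2\,d\mu_j. \tag{3.5}$$

Hence $P(\Delta)\le\frac23$, and (3.3) gives $ET_{22}\ge\frac19$.

Suppose that equality holds. Then $2C_{jl}=H_{jl}-H_{ml}$ a.e. $\mu_j$, for all $j\ne l$. It follows that

$$2\int C_{jl}\,d\mu_j+2\int C_{ml}\,d\mu_m=\int(H_{jl}-H_{ml})\,d(H_{jl}-H_{ml})=0.$$

So $C_{jl}=0$ a.e. $\mu_j$, and $H_{jl}=H_{ml}$ a.e. with respect to both $\mu_j$ and $\mu_m$. By (3.4) and continuity, $\xi_l$ is uniform on $(0,\frac23)$ under $\mu_j$, while $\xi_j$ is uniform on $(\frac23,1)$.

Since $\int C_{jl}\,d\mu_j=0$, the support of $(\xi_j,\xi_l)$ under $\mu_j$ contains no two points of which one exceeds the other in both components. With these marginals this forces $\xi_l=2(1-\xi_j)$ a.e. $\mu_j$. Thus $F$ is the copula of $W$.

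Conversely, for that copula $C_{jl}=0$ a.e. $\mu_j$, $H_{jl}=H_{ml}$, and the observations are a.s. pairwise incomparable. Equality then holds at every step. □

LEMMA 3.2. *We have $P_W(\tilde T_{13}\le c)>0$ for every $c>\frac4{11}$, whereas $\tilde T_{13}\ge\frac38$ a.s. under $W'$.*

PROOF. The point at position $s$ on arm $j$ lies below $x$ if and only if $2-x_j\le s\le\min_{l\ne j}x_l$. If all $x_l\ge1$, the orthant meets each arm in an interval ending at 1. If the smallest component is $x_l<1$, the orthant misses arm $l$ and meets the other two arms in intervals ending at $x_l$. In both cases the left endpoints can be chosen freely, and the intervals may be empty.

Let $\ell_j(z)$ be the distance from $z$ back to the last observation on arm $j$ strictly before $z$, with $\ell_j(z)=z$ if there is none. Since $\tilde T_{13}$ is the supremum of the masses of the empty orthants,

$$\tilde T_{13}=\max\Big\{\sum_j\rho_j\ell_j(1),\ \sup_{z\le1,\ j\ne m}\big(\rho_j\ell_j(z)+\rho_m\ell_m(z)\big)\Big\}. \tag{3.6}$$

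Under $W$, suppose that arm $j$ carries one observation, at $s_j$, with $s_1<s_2<s_3$. Then

$$3\tilde T_{13}=\max(2s_2,\ 2s_3-s_1,\ 3-s_1-s_2-s_3).$$

This tends to $\frac{12}{11}$ as $(s_1,s_2,s_3)\to(\frac6{11},\frac6{11},\frac9{11})$, which proves the first assertion.

Under $W'$ put $h=\frac52\tilde T_{13}$. We must show that $h\ge\frac{15}{16}$. By (3.6), for all $z\le1$,

$$\ell_1(z)+\ell_2(z)\le h, \tag{3.7}$$

$$\ell_j(z)+\tfrac12\ell_3(z)\le h,\qquad j=1,2. \tag{3.8}$$

If arm 1 or arm 2 is empty, then $h\ge1$. So assume that both are occupied. Let $\tau_j$ be the position of the last observation on arm $j$, with $\tau_3=0$ if arm 3 is empty, and put $\sigma=\tau_1+\tau_2+\frac12\tau_3$. The first term in (3.6) gives $\frac52\le h+\sigma$. It therefore suffices to prove that $\sigma\le\frac53h$.

Suppose first that each arm carries one observation, and by symmetry that $\tau_1<\tau_2$. From (3.7) at $\tau_1$ and at $\tau_2$ we get $2\tau_1\le h$ and $2\tau_2-\tau_1\le h$. So $\tau_1\le\frac12h$ and $\tau_2\le\frac34h$. From (3.8) with $j=2$ we get $\min(\tau_2,\tau_3)\le\frac23h$.

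If $\tau_3<\tau_2$, it follows that $\sigma\le(\frac12+\frac34+\frac13)h<\frac53h$. If $\tau_3>\tau_2$, then (3.8) with $j=1$ and $z=\tau_3$ gives $\frac32\tau_3-\tau_1\le h$. Hence $\tau_3\le h$, and $\sigma\le(\frac12+\frac23+\frac12)h=\frac53h$.

Suppose next that arm 3 is empty. By symmetry, let arm 1 carry one observation and let arm 2 carry two, at $s<\tau_2$. By (3.8) both $\tau_1$ and $s$ are at most $\frac23h$, and by (3.7) one of them is at most $\frac12h$. Also $\frac32\tau_2-s\le h$, by (3.8) with $j=2$ and $z=\tau_2$. Hence

$$\sigma\le\tau_1+\tfrac23s+\tfrac23h\le\max\big(\tfrac23+\tfrac13,\ \tfrac12+\tfrac49\big)h+\tfrac23h=\tfrac53h.\qquad\square$$

PROOF OF THEOREM 3.1. Suppose that $F$ satisfies (3.1). We may take $F$ to be a copula, and then $\tilde T_{11}$ is the largest component of $X_1$. Since $\tilde B_1(W;\frac23)=0$, the case $N=1$ of (3.1) shows that $F$ satisfies the hypothesis of Lemma 3.1.

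The case $N=2$, with $t=(0,c)$, gives $P_F(T_{22}\ge c)\le P_W(T_{22}\ge c)$ for all $c$. Hence $E_FT_{22}\le\frac19$, and by Lemma 3.1 $F$ is the copula of $W$.

Finally take $N=3$ and $t=(c,1,1)$ with $\frac4{11}<c<\frac38$. By Lemma 3.2,

$$\tilde B_3(F;t)>0=\tilde B_3(W';t),$$

which contradicts (3.1). □

REMARK 3.1. Theorem 3.1 uses upper and lower bands together. It does not exclude a df that is least favourable for upper bands alone, or for one particular statistic in (1.3). We have not treated $k\ge4$.
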